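# RANDOM VARIATE GENERATION FOR RADIALLY TILTED STABLE VECTORS: ALGORITHMS AND CONDITIONAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X=MZ$, where $M$ is a $d\times n$ matrix and $Z$ has independent identically distributed stable coordinates of index $\alpha\in(0,2)$. We tilt the law of $X$ by $|x|^{-\beta}e^{-\lambda|x|}$, where $|x|$ is the Euclidean radius. If the coordinates are symmetric about zero, we give an exact generator whose expected time is polynomial in $n$, $d$ and $1/\alpha$, uniformly over $M$, $\lambda\ge0$ and $0\le\beta<\operatorname{rank}M$. For every other stable law of index less than two, with $M$ part of the input, even approximate generation in polynomial time is impossible unless NP = RP.

For unilateral coordinates and $\beta=0$, trivial rejection needs at most $e^\Lambda$ iterations on average, where $\Lambda=\lambda^\alpha\sum_i|M_i|^\alpha$ and the $M_i$ are the columns. The dependence on $\Lambda$ can be made polynomial if no two columns form an obtuse angle. For rational $\alpha$, and under the randomized gap exponential time hypothesis, it must be exponential once the angles may exceed a right angle by any fixed amount.

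KEYWORDS AND PHRASES. Random variate generation. Stable random vectors. Tilting. Zolotarev's function. Double rejection. Log-concavity. Lower bounds.

## Introduction

The unilateral stable random variable $S_\alpha$, $0<\alpha<1$, is defined by $\mathbf E\{e^{-\lambda S_\alpha}\}=e^{-\lambda^\alpha}$. One can tilt its law by $e^{-\lambda x}$ by drawing copies of $S_\alpha$ and accepting each with probability $e^{-\lambda S_\alpha}$. This trivial method takes $e^{\lambda^\alpha}$ iterations on average. Devroye (2009) replaced that cost by a universal constant, and did the same for tilting by $x^{-\beta}$. In his Remark 4, he proposed looking for uniformly fast generators for random vectors that are tilted through their radius. We show when uniformity in the tilt can be had at a cost polynomial in the dimension.

Let $\zeta$ be a nondegenerate stable random variable of index $\alpha\in(0,2)$. We call it symmetric if $\zeta\stackrel{\mathcal L}=-\zeta$. Let $Z$ consist of $n$ independent copies of $\zeta$, let $M\ne0$ be a $d\times n$ matrix with columns $M_i$, and put $X=MZ$. This is the usual way of building stable vectors with a discrete spectral measure (Modarres and Nolan, 1994). We write $X_{\lambda,\beta}$ for a random vector whose law is proportional to
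$$|x|^{-\beta}e^{-\lambda|x|}\,\mathbf P\{X\in dx\}.$$
It is well defined for $\lambda\ge0$ and $0\le\beta<\operatorname{rank}M$, because $X$ has a bounded density on the range of $M$. Here tilting multiplies the law itself. The tempering of Rosiński (2007), which prompted Devroye's remark, multiplies the Lévy measure, and is in general a different operation.

When $\zeta=S_\alpha$, the triangle inequality gives
$$\mathbf E\{e^{-\lambda|X|}\}\ge\prod_i\mathbf E\{e^{-\lambda|M_i|Z_i}\}=e^{-\Lambda},\qquad \Lambda\stackrel{\rm def}=\lambda^\alpha\sum_i|M_i|^\alpha. \tag{1}$$
So trivial rejection takes at most $e^\Lambda$ iterations on average in any dimension, and $\Lambda$ plays the role of $\lambda^\alpha$.

We find two dividing lines. The first is symmetry. For symmetric $\zeta$, there is an exact generator with expected time polynomial in $n,d,1/\alpha$, uniformly over $M,\lambda,\beta$ (Theorem 1). For every other $\zeta$, exponential tilting and polynomial tilting are both NP-hard (Theorem 3).

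The second is the right angle. For $\zeta=S_\alpha$, the cost $e^\Lambda$ can be replaced by a polynomial when the columns form no obtuse angle (Theorem 2). If angles up to $\pi/2+\theta$ are allowed, with $\theta>0$ fixed and $\alpha$ rational, then under the randomized gap exponential time hypothesis trivial rejection is optimal up to the constant in the exponent (Theorem 4). The dimension grows in both lower bounds, so they say nothing about a fixed dimension.

Work after 2009 has mostly been univariate. Qu, Dassios and Zhao (2021) improved Devroye's constant and treated gamma tilting, and Grabchak (2026) treated indices $\alpha\ge1$. Gorodissky and Wagner (2026) generate independent symmetric stable coordinates biased by the $\ell_1$ norm, a weight that splits into a sum over the coordinates. Hardness of quadratic tilts was shown by Bruna and Han (2024) and by Moitra, Risteski and Rohatgi (2026), for base laws chosen by the reduction, such as the uniform law on the vertices of a cube. Our base law is prescribed and has unimodal coordinates, and our tilt is centered at the origin. We know of no earlier polynomial-time generator or lower bound for $X_{\lambda,\beta}$ with general $M$.

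Two kinds of generators appear below. An *exact generator* stores real numbers, draws uniform random variables, and performs arithmetic, comparisons, $\exp$, $\log$, and $\sin$ on $[0,\pi]$ in unit time. A *rough generator* is a randomized Turing machine. Its input, of total length $\ell$, consists of rational $M$, $\lambda$ and $\eta>0$, and an integer $\beta$. Its output can be coupled with $X_{\lambda,\beta}$ so that the two are within distance $\eta$ with probability at least $1/2$. The lower bounds hold for rough generators. The polynomials in our upper bounds have high degree, and we make no claim of practical speed.

## A multivariate Zolotarev distribution

For $a\in(0,1)$, define
$$\varphi_a(u)=\log\frac{(\sin au)^a(\sin(1-a)u)^{1-a}}{\sin u},\qquad 0\le u<\pi,$$
with the value at zero given by continuity. Kanter (1975) showed that
$$\log S_a\stackrel{\mathcal L}=\frac{\varphi_a(U)-(1-a)\log E}{a}, \tag{2}$$
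where $U$ is uniform on $[0,\pi]$ and $E$ is an independent exponential. As in Devroye (2009), the expansion $\cot u=1/u-\sum_{j\ge1}c_ju^{2j-1}$, in which all $c_j>0$, gives
$$\varphi_a'(u)=\sum_{j\ge1}c_j\left(1-a^{2j+1}-(1-a)^{2j+1}\right)u^{2j-1}.$$
Thus $\varphi_a$ is convex, and
$$0\le\varphi_a'(u)\le\frac1u-\cot u\le\frac2{\pi-u}. \tag{3}$$
For the last step, note that $1/u-\cot u\le2/\pi$ when $u\le\pi/2$, and that $-\cot u\le1/(\pi-u)$ when $u\ge\pi/2$.

So $\log S_a$ is a convex function of the log-concave pair $(U,\log E)$. If we take several such pairs and tilt by a nonincreasing log-concave function of the $\log S_a$, their joint law stays log-concave. For one pair and the tilt $S_a^{-\beta}$, the angle has Devroye's Zolotarev distribution.

To sample these laws, we combine the lattice walk of Applegate and Kannan (1991) with the correction step of Göbel, Liu, Manurangsi and Pappik (2024).

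LEMMA 1. *Let $P\ge2$ be an integer, and let $\Omega$ be a box of dimension $D\le P$ with sides at most $P$. Let $f>0$ be log-concave on $\Omega$, with $\log f$ $P$-Lipschitz in each coordinate. Cut each side into $P^3$ equal parts, obtaining $N=P^{3D}$ cells $C$ with centers $x_C$. Suppose that weights $w_C\in[f(x_C),Pf(x_C)]$ can be computed in time $O(P)$ each, and that one more weight $0\le w_\infty\le N^{-1}\sum_Cw_C$ is given. Then an index can be drawn exactly, with probability proportional to its weight, in expected time $P^{O(1)}$.*

PROOF. The function $\log f$ varies by at most one on a cell, and by at most $P^3$ on $\Omega$. Consider the chain that, from $C$, moves to each cell $C'$ sharing a face with $C$ with probability $\min(1,w_{C'}/w_C)/(4D)$, and otherwise stays put. It is lazy and reversible. Its stationary law $\mu$ is proportional to $w_C$, and $\min\mu\ge e^{-P^3}/(PN)$.

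We use the following inequality (see Lovász and Simonovits, 1993). If a convex body of diameter $\Delta$ is partitioned into measurable sets $K_1,K_2,K_3$, and $f$ is log-concave on it, then
$$\int_{K_3}f\ge\frac{\operatorname{dist}(K_1,K_2)}\Delta\min\left(\int_{K_1}f,\int_{K_2}f\right).$$
Rescale the cells to unit cubes, so that $\Delta\le P^4$. Let $K_1$ be the union of a set $\mathcal A$ of cells, let $K_3$ be a layer around it, and let the thickness of the layer tend to zero. The integral of $f$ over the face between $C$ and $C'$ is at most $e\min(w_C,w_{C'})$, while $\int_Cf\ge w_C/(eP)$. Summing over the faces that separate $\mathcal A$ from its complement, we get
$$e\sum\min(w_C,w_{C'})\ge\frac{\min(w(\mathcal A),w(\mathcal A^c))}{eP^5}.$$
Hence the conductance is $\Phi\ge1/(30P^6)$.

By Sinclair and Jerrum (1989), the law $\mu'$ of a lazy reversible chain after $j$ steps satisfies $|\mu'/\mu-1|\le(1-\Phi^2/2)^j/\min\mu$. So $j=O(P^{15})$ steps from a fixed cell give $\mu'\le(1+1/N)\mu$. The required law $\mu''$, which includes the index $\infty$, therefore satisfies
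$$\mu''\ge\frac\mu{1+1/N}\ge(1-2/N)\mu'.$$
With probability $1-2/N$, run the chain and return its state. Otherwise take a slow branch: compute $\mu'$ and $\mu''$ in full, in time $NP^{O(1)}$, and draw from the probability vector $(N/2)(\mu''-(1-2/N)\mu')$. The output has law $\mu''$, and the expected time is $P^{O(1)}$. $\square$

LEMMA 2. *Let $T=(\log S_{a_1},\dots,\log S_{a_k})$ have independent coordinates, and let $H\ge\max(2,k,1/a_1,\dots,1/a_k)$ be an integer. Let $W>0$ be log-concave on $\mathbf R^k$, with $\log W$ nonincreasing and $H$-Lipschitz in each coordinate. Suppose that a function $W^*$ with $W\le W^*\le HW$ can be evaluated in time $H$. Then the law proportional to $W^*(t)\mathbf P\{T\in dt\}$ has an exact generator with expected time $H^{O(1)}$.*

PROOF. For $v=(u,y)\in[0,\pi)^k\times\mathbf R^k$, put
$$p(v)=\prod_ie^{y_i-e^{y_i}},\qquad t_i(v)=\frac{\varphi_{a_i}(u_i)-(1-a_i)y_i}{a_i}.$$
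By (2), it suffices to draw $v$ with density proportional to $g(v)=p(v)W^*(t(v))$ and to return $t(v)$.

We first remove the singularities at $\pi$. Replace each $\varphi_{a_i}$ by its tangent line to the right of $\pi-1/k$, and call the resulting map $\tilde t$. Its coordinates are convex, $\tilde t\le t$, and by (3) the tangent lines have slope at most $2k$. Therefore $f(v)=p(v)W(\tilde t(v))$ is log-concave, and $g\le Hf$. Since $f$ is nonincreasing in each $u_i$, the set on which some $u_i$ exceeds $\pi-1/k$ carries at most a fraction $1/\pi$ of its mass. Off that set, $g\ge f$. Thus
$$\int g\ge\frac23\int f. \tag{4}$$

Next we treat the tails. Let $R=H^{10}$ and $\Omega=[0,\pi]^k\times[-R,\log R]^k$. Monotonicity and the Lipschitz condition give
$$f(v)\le W(t(0))\prod_ie^{b(y_i)},\qquad b(y)=y+H^2\max(y,0)-e^y.$$
For $y\le0$, $b(y)\le-|y|$. For $y\ge0$, the bounds $e^y/2\ge y^2/4$ and $(H^2+2)y-y^2/4\le3H^4$ give $b(y)\le3H^4-y-e^y/2$. So $b(y)\le3H^4-|y|/2$ everywhere, and we may subtract a further $R/2$ when $y\notin[-R,\log R]$. Outside $\Omega$, then,
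$$f(v)\le\tau(v)\stackrel{\rm def}=W^*(t(0))\exp\Big(3H^5-\frac R2-\frac12\sum_i|y_i|\Big).$$

Apply Lemma 1 to $f$ on $\Omega$ with $P=H^{12}$, so that $N=H^{72k}$. This is allowed because $\log f$ has Lipschitz constant at most $2H^3$ in $u_i$ and at most $R+H^2$ in $y_i$. With $\omega\ge1/N$ denoting the volume of a cell, take
$$w_C=p(x_C)W^*(\tilde t(x_C)),\qquad w_\infty=\frac1{e\omega}\int\tau,$$
where the integral is over the whole space. A cell containing the origin has $ew_C\ge f(0)\ge e^{-k}W^*(t(0))/H$. So the condition on $w_\infty$ follows from
$$(4\pi)^k\exp(3H^5-H^{10}/2)\le\frac{e^{-k}}{HN^2},$$
which holds for $k\le H$ and $H\ge2$.

Draw an index by Lemma 1. If it is a cell $C$, take $v$ uniform on $C$ and accept with probability $g(v)/(eHw_C)$. If it is $\infty$, draw $v$ with density proportional to $\tau$, reject if $v\in\Omega$, and otherwise accept with probability $g(v)/(H\tau(v))$. This is a valid rejection method. The mass of its dominating curve is at most $2eH\omega\sum_Cw_C\le2e^2H^2\int f$. By (4), the expected number of iterations is at most $3e^2H^2$. $\square$

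## Symmetric stable vectors

Let $\mathbf E\{e^{it\zeta}\}=e^{-|t|^\alpha}$. Any other scale can be absorbed in $M$. Take independent coordinates $T_0\stackrel{\mathcal L}=\log S_{1/2}$ and $T_1,\dots,T_n\stackrel{\mathcal L}=\log S_{\alpha/2}$, and let $G$ be standard normal in $\mathbf R^n$. With $\Delta=\operatorname{diag}(\sqrt{2e^{T_i}})_{1\le i\le n}$, a comparison of characteristic functions shows that $Z\stackrel{\mathcal L}=\Delta G$.

Let $\nu(ds)=s^{\beta/2-1}ds/\Gamma(\beta/2)$ on $(0,\infty)$ if $\beta>0$, and let $\nu$ be the unit mass at zero if $\beta=0$. Then
$$|x|^{-\beta}e^{-\lambda|x|}=\int\mathbf E\{e^{-q|x|^2}\}\,\nu(ds),\qquad q=s+\lambda^2e^{T_0}. \tag{5}$$
So $X_{\lambda,\beta}$ is distributed as $M\Delta G$ when $(T,s,G)$ is weighted by $\exp(-q|M\Delta G|^2)$. Given $T=t$ and $s$, the vector $G$ is then centered normal with covariance $(I+2q\Delta M^\top M\Delta)^{-1}$. The law of $(T,s)$ is proportional to $\Pi(t,s)^{-1/2}\mathbf P\{T\in dt\}\nu(ds)$, where
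$$\Pi(t,s)=\det(I+2q\Delta M^\top M\Delta)=\sum_{J\subseteq\{1,\dots,n\}}\det\big((M^\top M)_{J}\big)\,\big(4s+4\lambda^2e^{t_0}\big)^{|J|}\prod_{i\in J}e^{t_i}. \tag{6}$$
Here $(M^\top M)_J$ is a principal submatrix, so all the determinants in the sum are nonnegative.

Write $\Pi(t,s)=\sum_jc_j(t)s^j$. The coefficient $c_j(t)$ is positive for $0\le j\le\operatorname{rank}M$, and zero otherwise. Define
$$\Pi^*(t,s)=\max_jc_j(t)s^j,\qquad W(t)=\int\frac{\nu(ds)}{\sqrt{\Pi(t,s)}},\qquad W^*(t)=\int\frac{\nu(ds)}{\sqrt{\Pi^*(t,s)}}.$$
Both integrals are finite for $0\le\beta<\operatorname{rank}M$. The generator is an instance of Devroye's double rejection method.

```
repeat  generate t from the law of T tilted by W*        (Lemma 2)
        generate s from the law proportional to Π*(t,s)^(-1/2) ν(ds)
        generate U uniformly on [0,1]
until   U² Π(t,s) ≤ Π*(t,s)
generate G centered normal with covariance (I + 2qΔMᵀMΔ)^(-1)
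return  MΔG
```

THEOREM 1. *Let $\mathbf E\{e^{it\zeta}\}=e^{-|t|^\alpha}$, $0<\alpha<2$. The algorithm generates $X_{\lambda,\beta}$ exactly. Its expected time is bounded by a single polynomial in $n,d,1/\alpha$ for all $M$, all $\lambda\ge0$ and all $0\le\beta<\operatorname{rank}M$. For each fixed rational $\alpha$, there is also a rough generator with time polynomial in $\ell$.*

PROOF. By (6), $\Pi$ is a polynomial in $s,e^{t_0},\dots,e^{t_n}$ with nonnegative coefficients and degree at most $n$ in each variable. Thus $\log\Pi$ is convex in $(t,\log s)$, and its derivative in each $t_i$ lies in $[0,n]$. It follows that $\log W$ is nonincreasing and $n/2$-Lipschitz in each coordinate. It is also concave. This is immediate for $\beta=0$. For $\beta>0$, substitute $s=e^\sigma$ and use the fact that marginals of log-concave functions are log-concave (Prékopa, 1973).

Since $\Pi^*\le\Pi\le(n+1)\Pi^*$, we have $W\le W^*\le\sqrt{n+1}\,W$, and the outer loop is executed at most $\sqrt{n+1}$ times on average. The $c_j(t)$ are found by interpolation from $n+1$ determinants. For $\beta>0$, the integrand of $W^*$ is a multiple of a power of $s$ on each of at most $n+1$ intervals, whose endpoints are among the numbers $(c_i/c_j)^{1/(j-i)}$. So computing $W^*(t)$, and generating $s$ by inversion, take a number of operations polynomial in $n$. Lemma 2 thus applies with $k=n+1$ and $H$ polynomial in $n$ and $1/\alpha$. The final normal vector is obtained from a Cholesky factorization. This proves the claims about the exact generator.

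For the rough generator, abort the algorithm if it enters the slow branch of Lemma 1, or if it exceeds one hundred times its expected time bound. The probability of this is less than $1/10$. Below, $L$ stands for various polynomials in $\ell$. Outside a further event of probability $1/10$, every uniform variate used is at distance at least $2^{-L}$ from the ends of its range, and from each number with which it is compared.

All the $|t_i|$ are then at most $L$. The nonzero minors in (6) lie in $[2^{-L},2^L]$, so the same is true of the nonzero $c_j(t)$. They can be computed with small relative error by rounding the $e^{t_i}$ and using exact rational arithmetic, since (6) has no negative terms. As $\beta$ is an integer, each exponent $(\beta-j)/2$ is zero or at least $1/2$ in absolute value. Hence, for $\beta>0$, $|\log s|\le L$ and the inversion amplifies errors by at most $2^L$. The matrix that is factored has its eigenvalues in $[1,2^L]$. Therefore a run with polynomially many bits takes the same random branches as the exact run, and ends within distance $\eta$ of it. $\square$

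REMARK 1. The convexity of a log-determinant in logarithmic scale variables is a known device; see, e.g., Spencer and Zirnbauer (2004). Eskenazis, Nayar and Tkocz (2018) exploit the log-concavity of $\log S_{\alpha/2}$ in their study of symmetric stable laws, and note that it fails for $1<\alpha<2$. Passing to Kanter's variables avoids this restriction, because our weight $W$ is monotone. $\square$

## Unilateral stable vectors without obtuse angles

Now let $\zeta=S_\alpha$, and suppose that $\langle M_i,M_j\rangle\ge0$ for all $i,j$. This includes all matrices with nonnegative entries. Since $|X|\ge|M_i|Z_i$ for every $i$, and $S_\alpha$ has all negative moments, every $\beta\ge0$ is admissible.

THEOREM 2. *Let $\zeta=S_\alpha$, $0<\alpha<1$, and let $\langle M_i,M_j\rangle\ge0$ for all $i,j$. For all $\lambda,\beta\ge0$, $X_{\lambda,\beta}$ has an exact generator with expected time polynomial in $n,d,1/\alpha,\Lambda$ and $\beta$.*

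PROOF. Write $e^t=(e^{t_1},\dots,e^{t_n})$. The function
$$\log|Me^t|=\frac12\log\sum_{i,j}\langle M_i,M_j\rangle e^{t_i+t_j}$$
is convex, and its partial derivatives lie in $[0,1]$. If $\lambda=0$, apply Lemma 2 with $W=W^*=|Me^t|^{-\beta}$.

If $\lambda>0$, put $L(t)=\log(\lambda|Me^t|)$. Let $\Psi(x)$ equal $e^x$ up to $x=\log(\Lambda+1)$, and continue it along its tangent line. Lemma 2 applies to $W=W^*=\exp(-\beta L-\Psi(L))$, whose logarithm has Lipschitz constant $\beta+\Lambda+1$. Accept the output $t$ with probability $\exp(\Psi(L)-e^L)$, and return $Me^t$.

Acceptance is certain on the event $\lambda|X|\le\Lambda+1$. By (1), that event contributes at least $(\Lambda+1)^{-\beta}(e^{-\Lambda}-e^{-\Lambda-1})$ to $\mathbf E\{W(T)\}$. Its complement contributes at most $(\Lambda+1)^{-\beta}e^{-\Lambda-1}$. So the acceptance probability is at least $1-1/e$. $\square$

## A covering problem

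We turn to the lower bounds, and reuse the auxiliary letters of the previous sections. The idea is that a large coordinate of $Z$ costs only a polynomial factor in probability. If $X$ has a large component that the tilt cannot shrink directly, the tilt will cancel it with as few large coordinates as possible, and so solve a covering problem. The link between exact covers and sparse solutions of linear systems goes back at least to Natarajan (1995).

For $\gamma\in(0,1)$, the *gap problem* is to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates more than $\gamma m$ clauses. By the PCP theorem (Arora, Lund, Motwani, Sudan and Szegedy, 1998), it is NP-hard for some $\gamma$. The *randomized gap exponential time hypothesis*, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), asserts that for some $\gamma,\kappa_0>0$, no randomized algorithm solves it with bounded error in time $O(e^{\kappa_0m})$. From here on, $m$ is sufficiently large.

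We use a standard encoding. Split the clauses into $K=\lceil m/\lceil\log m\rceil\rceil$ groups of at most $\lceil\log m\rceil$ clauses, so that $K\log m\sim m$. An *option* of a group is an assignment to its variables that satisfies its clauses.

There is one *element* for each group, covered by all options of that group. Also, for each pair of groups $i<j$ and each variable $x$ that they share, there are two elements $(x,i,j,0)$ and $(x,i,j,1)$. An option of group $i$ that gives $x$ the value $a$ covers $(x,i,j,a)$. An option of group $j$ that gives $x$ the value $a$ covers $(x,i,j,1-a)$.

There are $N\le m^4$ options and at most $4m^3$ elements. Let $b_1,\dots,b_N$ be the incidence vectors of the options, and let $\mathbf 1$ be the all-ones vector.

LEMMA 3. *If the formula is satisfiable, then $K$ of the $b_j$ sum to $\mathbf 1$. Conversely, any cover of the elements by at most $(1+\gamma/2)K$ options yields an assignment that violates at most $\gamma m$ clauses.*

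PROOF. The restrictions of a satisfying assignment to the groups cover every element exactly once. Conversely, a cover contains an option of each group, so at most $\gamma K/2$ groups have more than one. Two groups with one option each must agree on every shared variable, or one of its two elements would be uncovered. The options of these groups thus extend to an assignment that violates at most $(\gamma K/2)\lceil\log m\rceil\le\gamma m$ clauses. $\square$

## An anchor built from asymmetry

The next lemma supplies the component that the tilt cannot shrink. This is the only place where asymmetry is used. We recall that a stable density is uniformly continuous, vanishes at infinity, and attains its maximum at a single point (Yamazato, 1978; Sato and Yamazato, 1978).

LEMMA 4. *Let $\zeta$ be nonsymmetric, and put $c=\lceil2/\alpha\rceil+3$. Fix an integer $q\ge1$ and put $Q=qm$. In time polynomial in $m$, one can construct an integer $R\in[16Q,m^2]$, a linear form $Y$ and a vector $V$ of linear forms, with integer coefficients, in $O(m)$ independent copies of $\zeta$, with the following properties. First, $\mathbf E\{e^{-|V|^2}\}\ge e^{-R/16}$. Second, for every $s\ge1/R$, the law $\mathbf P_s$ obtained by tilting with $e^{-s|V|^2}$ satisfies*
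$$\mathbf P_s\{Y<4R\}\le e^{-Q},\qquad\mathbf P_s\{4R\le Y\le m^c\}\ge1/2.$$
*If $\zeta=S_\alpha$ with $\alpha$ rational, one can take $V=0$ and $Y=A\zeta$ with $A^\alpha=O(m)$.*

PROOF. For the last claim, take $R=16Q$ and $A=\lceil(5R)^{1/\alpha}\rceil$. Then $\mathbf P\{Y<4R\}\le e^{4R}\mathbf E\{e^{-Y}\}\le e^{-R}$, and $\mathbf P\{Y>m^c\}\to0$.

In general, we claim that $\zeta$ or $\zeta+\zeta'$ has a nonzero mode, where $\zeta'$ is an independent copy. If $\zeta$ is not strictly stable, then $\zeta+\zeta'\stackrel{\mathcal L}=2^{1/\alpha}\zeta+b$ with $b\ne0$, and the claim follows. If it is strictly stable, its characteristic function for $t>0$ is $\exp(-\sigma e^{-i\vartheta}t^\alpha)$, with $\sigma>0$, $|\vartheta|<\pi/2$ and $0<|\vartheta|\le\pi\alpha/2$ (Zolotarev, 1986). By Fourier inversion, the derivative of its density at zero is
$$\frac1\pi\operatorname{Im}\int_0^\infty t\exp(-\sigma e^{-i\vartheta}t^\alpha)\,dt=\frac{\Gamma(2/\alpha)}{\pi\alpha\sigma^{2/\alpha}}\sin\frac{2\vartheta}\alpha.$$
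This is nonzero unless $|\vartheta|=\pi\alpha/2$. In that case the law is unilateral, and its density vanishes at zero. The claim is proved.

After a change of sign if needed, we have a linear form $\xi$ whose density $h$ has a positive mode. So there are constants $0<y_0<y_1$ and $h_1<h_2$, and an interval $I$ around the mode, such that
$$\sup_{y\notin[y_0,y_1]}h(y)<h_1<h_2<\inf_{y\in I}h(y).$$
Take independent copies $\xi_0,\dots,\xi_L$, and set
$$R=m^2,\qquad Y=m^3\xi_0,\qquad V=m^2(\xi_i-\xi_0)_{1\le i\le L}.$$
Under $\mathbf P_s$, the density of $\xi_0$ is proportional to $h\,\bar h_s^L$, where $\bar h_s$ is $h$ convolved with a centered normal law of variance $1/(2sm^4)\le1/(2m^2)$. By uniform continuity, $\bar h_s$ satisfies the displayed inequalities for $h$ as well. Hence
$$\mathbf P_s\{\xi_0\notin[y_0,y_1]\}\le\frac{(h_1/h_2)^L}{\mathbf P\{\xi\in I\}}\le e^{-Q}$$
when $L$ is a large enough constant multiple of $m$. As $4R\le y_0m^3$ and $y_1m^3\le m^c$, both bounds on $Y$ follow. Finally,
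$$\mathbf E\{e^{-|V|^2}\}\ge\mathbf P\{\xi\in I\}\left(h_2\sqrt\pi/m^2\right)^L=e^{-O(m\log m)}\ge e^{-R/16}.\quad\square$$

## The hard instance under normal tilting

Let $\zeta$ be nonsymmetric. Replacing $(\zeta,M)$ by $(-\zeta,-M)$ if necessary, we may assume that its right tail is heavy. Then, for some constant $C$, its density is at least $x^{-1-\alpha}/C$ for $x\ge C$, $\mathbf P\{|\zeta|>x\}\le Cx^{-\alpha}$ for $x>0$, and $\mathbf E\{|\zeta|^{\alpha/2}\}\le C$ (Zolotarev, 1986).

Fix $\gamma\in(0,1)$ and an integer $p\ge2$. The role of $p$ is only to control the angles in Theorem 4. Choose an integer $k$ so large that $r=k\alpha$ satisfies
$$r\ge17,\qquad(r-5)(1+\gamma/2)\ge r+3c+9. \tag{7}$$
Take $R,Y,V$ from Lemma 4 with $q=\lceil p(r+3c+8)\rceil$. With new independent copies $\zeta_{ji}$ of $\zeta$, for $0\le j\le N$ and $1\le i\le p$, define
$$J_{ji}=m^{-k}\zeta_{ji},\qquad J_j=\frac1p\sum_{i=1}^pJ_{ji}.$$
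Our stable vector is $X=(V,X')$, where $X'$ has four blocks:
$$X'=\Big(Y-J_0,\quad\sum_{j=1}^NJ_jb_j-J_0\mathbf 1,\quad m^{-c-1}(J_j)_{1\le j\le N},\quad m^3(J_{ji}-J_j)_{j,i}\Big). \tag{8}$$
It has the form $MZ$ for a rational matrix $M$ that can be written down in polynomial time.

The first block makes $J_0$ large, and the second then calls for a cover. The third lets us read the cover. The fourth keeps the $p$ terms of each $J_j$ close together.

Call an outcome *decodable* if the options $j\ge1$ with $|J_j|>1$ form a cover, and at most $(1+\gamma/2)K$ options have $|J_j|>1/2$.

LEMMA 5. *Let the formula be satisfiable. Under the tilt $e^{-s|X|^2}$, the outcome is decodable with probability $1-o(1)$, uniformly over $1/R\le s\le\sqrt m$ and over the formula. Moreover, $\mathbf E\{e^{-|X|^2}\}\ge e^{-R/8}$.*

PROOF. The tilted law is $\mathbf P_s$ reweighted by $e^{-s|X'|^2}$. Under $\mathbf P_s$, the $J_{ji}$ keep their original law and are independent of $Y$. We first bound the normalization constant $z(s)=\mathbf E_s\{e^{-s|X'|^2}\}$ from below.

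Let $\mathcal C$ consist of the index $0$ and of $K$ options whose vectors sum to $\mathbf 1$. Consider the event that $4R\le Y\le m^c$ and, for all $i$,
$$|J_{ji}-Y|\le m^{-6}\quad(j\in\mathcal C),\qquad|J_{ji}|\le m^{-6}\quad(j\notin\mathcal C).$$
On this event, the first block of (8) is at most $m^{-6}$ in absolute value. The second has at most $4m^3$ coordinates, each at most $2m^{-2}$. The third has squared norm $O(K/m^2)$. The fourth has $O(m^4)$ coordinates, each at most $2m^{-3}$. Thus $|X'|^2=O(1/m)$, and $e^{-s|X'|^2}\ge1/2$.

Given $Y\in[4R,m^c]$, each of the $p(K+1)$ conditions with $j\in\mathcal C$ has probability at least
$$2m^{-6}\cdot m^{-r}(2m^c)^{-3}/C\ge m^{-(r+3c+7)}.$$
The probability that some condition with $j\notin\mathcal C$ fails is at most $pNCm^{12-r}=o(1)$. Hence
$$z(s)\ge\tfrac18m^{-p(K+1)(r+3c+7)}=\exp\big(-(p(r+3c+7)+o(1))m\big). \tag{9}$$
In particular, $z(1)\ge e^{-Q}\ge e^{-R/16}$. Since $\mathbf E\{e^{-|X|^2}\}=\mathbf E\{e^{-|V|^2}\}z(1)$, the last claim of the lemma follows.

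We now bound the contributions to $z(s)$ of four bad events.

(a) $|X'|>R$. Here the weight is at most $e^{-sR^2}\le e^{-R}$.

(b) $Y<4R$. This has $\mathbf P_s$-probability at most $e^{-Q}$.

(c) $\Sigma\stackrel{\rm def}=\sum_{j\ge1}|J_j|1_{[|J_j|\le1]}>R$. We have $e^x\le1+2x^{\alpha/2}$ on $[0,1]$, and $\mathbf E\{|J_j|^{\alpha/2}\}\le pCm^{-r/2}$. So $\mathbf E\{e^\Sigma\}\le\exp(2NpCm^{-r/2})\le2$, and the event has probability at most $2e^{-R}$.

(d) More than $(1+\gamma/2)K$ options $j$ have $|J_{ji}|>1/4$ for all $i$. One option does so with probability at most $(16Cm^{-r})^p$, and $N$ times this is at most $m^{-p(r-5)}$. By the union bound and (7), the event has probability at most
$$m^{-p(r-5)(1+\gamma/2)K}\le\exp\big(-(p(r+3c+9)+o(1))m\big).$$

The four contributions sum to at most $5e^{-p(r+3c+8)m}$, which is $o(z(s))$ by (9).

Suppose that none of the four events occurs. The first block gives $J_0\ge Y-R\ge3R$. By the second block, the $J_j$ of the options covering any given element sum to at least $2R$. Those with $|J_j|\le1$ contribute at most $R$, so one of them has $|J_j|>1$. By the fourth block, $|J_{ji}-J_j|\le R/m^3\le1/m$. So every option with $|J_j|>1/2$ is counted in (d), and the outcome is decodable. $\square$

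## The lower bounds

Exponential and polynomial tilts are both mixtures of normal tilts, by (5). It remains to show that the mixing variable falls in the range covered by Lemma 5.

THEOREM 3. *Let $\zeta$ be any nonsymmetric stable random variable of index $\alpha\in(0,2)$. Unless NP = RP, there is no rough generator for $X_{\lambda,\beta}$ with expected time polynomial in $\ell$. This remains true if the inputs are restricted to $\lambda=1$, $\beta=0$. It also remains true if they are restricted to $\lambda=0$, $\beta\le\frac12\operatorname{rank}M$.*

PROOF. Take $\gamma$ from the PCP theorem, take $p=2$, and build $X$ as in (8). Suppose first that the formula is satisfiable. Write $F(s)=\mathbf E\{e^{-s|X|^2}\}$. This function is nonincreasing and at most one, and $F(1)\ge e^{-R/8}$.

The law of $X_{1,0}$ is the mixture of the normal tilts with mixing measure proportional to $F(s)\mathbf P\{S_{1/2}\in ds\}$. The total mass of this measure is at least $F(1)\mathbf P\{S_{1/2}\le1\}$. Its mass above $\sqrt m$ is at most $F(1)\mathbf P\{S_{1/2}>\sqrt m\}=o(F(1))$. Its mass below $1/R$ is at most
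$$\mathbf P\{S_{1/2}<1/R\}\le\inf_{x>0}e^{x/R-\sqrt x}=e^{-R/4}=o(F(1)).$$
By Lemma 5, $X_{1,0}$ is decodable with probability $1-o(1)$.

For polynomial tilting, append $2R$ new independent copies of $\zeta$ to $X$ as extra coordinates, and take $\beta=R$. The new matrix has rank at least $2R$. The original coordinates again follow a mixture of the normal tilts, now with mixing measure proportional to
$$\omega(s)^{2R}F(s)\,\frac{ds}s,\qquad\omega(s)=s^{1/4}\,\mathbf E\{e^{-s\zeta^2}\}.$$
Since $\zeta$ has a bounded density, $\omega(s)=O(\min(s^{1/4},s^{-1/4}))$. Let $\omega_0>0$ be the minimum of $\omega$ on $[1/2,1]$. That interval has mass at least $\omega_0^{2R}e^{-R/8}\log2$. Outside $[1/R,\sqrt m]$ we have $\omega\le\omega_0/e$, so the mass there is at most
$$(\omega_0/e)^{2R-1}\int_0^\infty\omega(s)\,\frac{ds}s=O\big(\omega_0^{2R}e^{-2R}\big).$$
So the outcome is again decodable with probability $1-o(1)$.

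Given an arbitrary formula, run the rough generator with $\eta=m^{-c-1}/4$, and stop it at ten times its expected time bound. Estimate the $J_j$ from the third block of the output, and select the options whose estimate exceeds $3/4$ in absolute value. Accept if they form a cover of size at most $(1+\gamma/2)K$.

If the outcome is decodable and the error is at most $\eta$, then each estimate is within $1/4$ of $J_j$, and we accept. So a satisfiable formula is accepted with probability at least $1/2-1/10-o(1)$. By Lemma 3, a formula in which every assignment violates more than $\gamma m$ clauses is never accepted. A constant number of repetitions puts the gap problem in RP. $\square$

THEOREM 4. *Let $\zeta=S_\alpha$ with rational $\alpha\in(0,1)$, let $\beta=0$, and fix $\theta\in(0,\pi/2)$. Restrict the inputs to matrices in which any two columns form an angle of at most $\pi/2+\theta$.*

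*(i) Unless NP = RP, no rough generator has expected time polynomial in $\ell$ and $\Lambda$.*

*(ii) Under Gap-ETH, there is a $\kappa=\kappa(\alpha,\theta)>0$ such that no rough generator has expected time $e^{\kappa\Lambda}\ell^{O(1)}$.*

PROOF. Take $\gamma$ from the PCP theorem for (i), and from Gap-ETH for (ii). Choose $p$ with $1/(p-1)<\sin\theta$. Use (8) with $\lambda=1$ and with the anchor $V=0$, $Y=A\zeta$ of Lemma 4.

The column belonging to the anchor has length $A$ and lies in the first block. The column belonging to $\zeta_{ji}$ is
$$m^{-k}\big(w_j/p,\ m^3f_{ji}\big).$$
Here $w_j$ lists the coefficients of $J_j$ in the first three blocks, so $|w_j|=O(m^{3/2})$. The vector $f_{ji}=e_{ji}-\frac1p\sum_{i'}e_{ji'}$ is formed from the unit vectors of the fourth block.

We have $|f_{ji}|^2=1-1/p$ and $\langle f_{ji},f_{ji'}\rangle=-1/p$ for $i\ne i'$, while the $f_{ji}$ with different $j$ are orthogonal. Since $|w_j|=o(m^3)$, the cosine of the angle between two distinct columns is either $o(1)$ or $-1/(p-1)+o(1)$. The matrix thus satisfies the restriction. Furthermore,
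$$\Lambda=A^\alpha+O\big(Nm^{3\alpha-r}\big)=A^\alpha+o(1)\le C'm,$$
where $C'$ depends only on $\alpha$, $\theta$ and $\gamma$.

The proof of Theorem 3 solves the gap problem with a constant number of calls to the generator, on an input of length polynomial in $m$. This gives (i), and it gives (ii) for any $\kappa<\kappa_0/C'$. $\square$

REMARK 2. Assume that NP $\ne$ RP, and consider the stable laws with rational index $\alpha<2$ and rational scale. By Theorems 1 and 3, radial tilting has a polynomial-time rough generator precisely for those that are symmetric about zero. Any fixed skewness or shift, however small, makes the problem hard. $\square$

REMARK 3. Three questions remain. We do not know whether the dependence on $1/\alpha$ can be removed from Theorem 1, or the dependence on $\Lambda$ and $\beta$ from Theorem 2. Nor do we know the best constant $\kappa$ in Theorem 4, which by (1) cannot exceed one. $\square$

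## References

D. Applegate and R. Kannan, "Sampling and integration of near log-concave functions," in: *Proceedings of the 23rd ACM Symposium on Theory of Computing*, pp. 156–163, 1991.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, pp. 501–555, 1998.

J. Bruna and J. Han, "Provable posterior sampling with denoising oracles via tilted transport," in: *Advances in Neural Information Processing Systems*, 2024.

L. Devroye, "Random variate generation for exponentially and polynomially tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 19(4), 2009.

I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," *Electronic Colloquium on Computational Complexity*, TR16-128, 2016.

A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities," *Annals of Probability*, vol. 46, pp. 2908–2945, 2018.

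A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, "Perfect sampling from rapidly mixing Markov chains," arXiv:2410.00882, 2024.

B. Gorodissky and T. Wagner, "Locality sensitive hashing for p-exponential kernels with applications to density estimation," arXiv:2610.05174, 2026.

M. Grabchak, "Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$)," arXiv:2604.17732, 2026.

M. Kanter, "Stable densities under change of scale and total variation inequalities," *Annals of Probability*, vol. 3, pp. 697–707, 1975.

L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures and Algorithms*, vol. 4, pp. 359–412, 1993.

P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in: *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*, 2017.

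R. Modarres and J. P. Nolan, "A method for simulating stable random vectors," *Computational Statistics*, vol. 9, pp. 11–19, 1994.

A. Moitra, A. Risteski, and D. Rohatgi, "Steering diffusion models with quadratic rewards: a fine-grained analysis," arXiv:2602.16570, 2026.

B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, pp. 227–234, 1995.

A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.

Y. Qu, A. Dassios, and H. Zhao, "Random variate generation for exponential and gamma tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 31(4), article 19, 2021.

J. Rosiński, "Tempering stable processes," *Stochastic Processes and Their Applications*, vol. 117, pp. 677–707, 2007.

K. Sato and M. Yamazato, "On distribution functions of class L," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 43, pp. 273–308, 1978.

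A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Information and Computation*, vol. 82, pp. 93–133, 1989.

T. Spencer and M. R. Zirnbauer, "Spontaneous symmetry breaking of a hyperbolic sigma model in three dimensions," *Communications in Mathematical Physics*, vol. 252, pp. 167–187, 2004.

M. Yamazato, "Unimodality of infinitely divisible distribution functions of class L," *Annals of Probability*, vol. 6, pp. 523–531, 1978.

V. M. Zolotarev, *One-Dimensional Stable Distributions*, American Mathematical Society, Providence, R.I., 1986.
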